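# Belief Inertia without Optimism: The Gap-Free Regret of Sliding-Window Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which exploration bonus a sliding-window bandit policy should use when no reward gap is assumed. The answer, up to logarithmic factors, is zero. Let SWG be sliding-window UCB with its bonus deleted. For $K$ arms, horizon $T$, at most $S$ stationary segments, and every window $K\le\tau\le T$, we prove

$$
R_T(\mathrm{SWG}_\tau)\le C\ln^8(eT)\left(S\tau+\frac{T}{\sqrt\tau}+\frac{KT}{\tau}\right)
$$

for arbitrary reward distributions on $[0,1]$. For $S\ge2$ and $\tau\le T/2$, a lower bound without the logarithm, capped at $T$, holds for every nonincreasing bonus. The middle term does not contain $K$, whereas existing gap-free analyses of window policies pay $T\sqrt{K/\tau}$.

With one breakpoint and a tuned window, SWG has regret $\widetilde O(T^{2/3}+\sqrt{KT})$. Mendelson and Tadmor showed that standard SW-UCB incurs $\Omega(K^{1/3}T^{2/3})$ at every window. Deleting the bonus therefore gives a polynomial improvement when $K$ is a power of $T$ between $1$ and $T$, and it gives the minimax rate up to logarithms once $K\ge T^{1/3}$.

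## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among $K$ arms and sees only the reward of its choice. Always choosing the largest empirical mean is known to fail, because one unlucky observation can exclude the best arm permanently. UCB policies prevent this by adding a bonus to each mean. When the reward distributions can change, a second device is common: the means are computed from the last $\tau$ rounds only. Sliding-window UCB (SW-UCB) uses both devices.

Mendelson and Tadmor (2025) proved that, with at most one breakpoint,

$$
R^{\mathrm{wc}}_{T,1}(\text{SW-UCB}_\tau)\ge\frac1{20}\min\{T,(K\ln T)^{1/3}T^{2/3}\},\qquad K\le\tau\le T. \tag{1}
$$

One of their two instances exploits *belief inertia*, the persistence of an outdated empirical ordering, and costs order $\tau$. The other is stationary and costs order $T\sqrt{K\ln\tau/\tau}$. The stationary instance has no noise, so the policy knows every mean exactly and loses because of its bonus. This raises the question of whether a policy that already forgets needs a bonus at all.

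There are two reasons to expect that it does. First, without a bonus, a neglected arm may receive only one observation per window. Second, nearly tied arms keep displacing one another, so the lead could pass through a long sequence of slightly worse arms. Moreover, $\sqrt{K/\tau}$ is the minimax regret per round of a learner that starts afresh every $\tau$ rounds, which suggests that there is little to gain.

We show nevertheless that the greedy window policy has stationary regret per round

$$
\widetilde O\left(\frac1{\sqrt\tau}+\frac K\tau\right),
$$

with an additional cost of $\widetilde O(\tau)$ per segment. The improvement comes from inertia. Rewards expire, but the arms that fill the window were chosen using older rewards. The policy therefore does not repeat its search among the $K$ arms in each window.

Our contributions are the following.

1. We prove a gap-free upper bound for sliding-window greedy at every admissible window. It makes no assumption on gaps, variances, segment lengths, or the sizes of changes.
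2. We prove a matching lower bound, up to logarithms, for all monotone window index policies with $\tau\le T/2$.
3. We deduce a polynomial separation from SW-UCB, and near-minimax regret when $K\ge(T/S)^{1/3}$.

The constants and the logarithmic power are not optimized, so these comparisons concern rates. Tuning the window uses $S$.

## 2 Related work

Garivier and Moulines (2011) gave the fixed-gap analysis of SW-UCB. Gap-free guarantees for window policies appear in Cheung et al. (2022), Russac et al. (2021), and Wei and Srivastava (2021). Their estimation terms are of order at least $T\sqrt{K/\tau}$. Over all policies, the minimax regret is $\sqrt{KST}$ up to logarithms (Auer et al., 2002; Zhou et al., 2020).

Banihashem et al. (2023) established general learning failures for full-history greedy. Bayati et al. (2020) and Jedor et al. (2021) obtained positive results when near-optimal arms are plentiful. From Bayati et al. we borrow the use of a ruin inequality to show that an empirical mean can stay above a threshold forever. Our theorem allows a single good arm.

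Other window policies replace the bonus by scheduled forced sampling (Qi et al., 2023) or by subsampling duels (Baudry et al., 2021), and have gap-dependent guarantees. We know of no published gap-free analysis of the plain greedy window policy.

The idea that actions carry information beyond a finite memory goes back to Robbins (1956). Schneider and Vodrahalli (2024) proved a $1/\sqrt\tau$ lower bound for full-information learning with bounded recall, which parallels our second obstruction. Lemma 4 follows the pathwise approach to martingale inequalities of Acciaio et al. (2013).

## 3 Model and notation

Let $2\le K\le\tau\le T$. Rewards lie in $[0,1]$ and are independent across arms and rounds. Arm $i$ has mean $\mu_{i,t}$ in round $t$. The distributions are fixed in advance and change in at most $S-1$ rounds, called breakpoints. The learner selects $A_t$ and observes $X_t$. Its regret is

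$$
R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{i,t}-\mu_{A_t,t}\Big),
$$

and $R^{\mathrm{wc}}_{T,S-1}$ is the supremum over these instances.

The window is $W_t=\{\max(1,t-\tau),\dots,t-1\}$. The count and empirical mean of arm $i$ in $W_t$ are $N_{i,t}$ and $\widehat\mu_{i,t}$. For a set of arms $G$ and an interval of rounds $I$, let $N_G(I)$ count the selections from $G$ during $I$.

Ties may be broken by any non-anticipating rule. Within a segment, we regard the successive rewards of each arm as read from an infinite i.i.d. sequence. We write $L=\ln(eT)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Organization

Section 5 identifies three costs that no bonus avoids. Section 6 proves that the greedy policy pays only these costs, up to logarithms.

## 5 Window index policies: three obstructions

A *window index policy* selects, in each round $t>\tau$, an arm maximizing $g(\widehat\mu_{i,t},N_{i,t})$. The index is $+\infty$ when $N_{i,t}=0$. Otherwise $g$ is finite, strictly increasing in the mean, and nonincreasing in the count. The first $\tau$ rounds are unrestricted. This class contains SW-UCB with every nonnegative exploration multiplier.

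**Theorem 1.** *If $S\ge2$ and $K\le\tau\le T/2$, every window index policy satisfies*

$$
R^{\mathrm{wc}}_{T,S-1}\ge c\min\left\{T,\ S\tau+\frac T{\sqrt\tau}+\frac{KT}\tau\right\}.
$$

*Proof.* We use a form of the window count of Mendelson and Tadmor. Let $B$ be the number of selections of arms other than arm 1, and let $Q_t=\tau-N_{1,t}$. Since $\sum_{t>\tau}Q_t\le\tau B$, for $0<q\le\tau$ we have

$$
\#\{t>\tau:A_t\ne1\text{ or }Q_t\ge q\}\le 2\tau B/q. \tag{2}
$$

*Empty windows.* Take deterministic rewards $(1,0,\dots,0)$. If $Q_t<K-1$, another arm has infinite index and arm 1 does not. Thus (2) with $q=K-1$ gives regret at least $KT/(8\tau)$.

*Noise.* Let arm 1 be Bernoulli$(1/2)$ and let the others pay $1/2-\gamma$, where $\gamma=1/(4\sqrt\tau)$. Fix $t>\tau$. Consider the event that, for every $n\in[\tau/2,\tau]$, the first $n$ rewards of arm 1 from round $t-\tau$ onward average less than $1/2-\gamma$. Its probability is positive for each $\tau$ and has a positive lower limit by Donsker's theorem, so it is at least $c$. On this event, $Q_t<\tau/2$ implies $A_t\ne1$, because arm 2 has a larger mean and a smaller count. Hence (2) gives $\mathbb EB\ge cT$ and regret at least $cT/\sqrt\tau$.

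*Inertia.* If $\tau<64K$, the first instance already gives regret $cT$. Otherwise put $q=\lfloor\tau/32\rfloor$ and $n=\lceil q/(K-1)\rceil$, and let all arms except arm 1 pay $1/2$.

Suppose first that $g(1/2,n)\ge g(3/4,\tau-q)$. Let arm 1 pay $5/8$. If $Q_t<q$, some other arm has count at most $n$ and a strictly larger index than arm 1. Then (2) gives regret $cT$.

Suppose instead that $g(1/2,n)<g(3/4,\tau-q)$. In one cycle, let arm 1 pay $1$ for $\tau$ rounds and then $0$ for $\tau$ rounds. If the first half contains more than $\tau/8$ other selections, it costs at least $\tau/16$.

If it does not, then $\widehat\mu_{1,t}\ge3/4$ during the first $\lfloor\tau/8\rfloor$ rounds of the second half. After $q$ other selections in this period, $N_{1,t}\le\tau-q$, so another arm can be selected only if its count is below $n$. The period therefore contains at most $q+(K-1)n\le5\tau/64$ other selections. Arm 1 is selected at least $\tau/32$ times, at cost $1/2$ each.

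Repeating the cycle $\min\{\lfloor S/2\rfloor,\lfloor T/(2\tau)\rfloor\}$ times gives regret $c\min\{T,S\tau\}$. The largest of the three bounds proves the theorem. ∎

## 6 Sliding-window greedy

### 6.1 Algorithm and scope

The policy $\mathrm{SWG}_\tau$ selects an arm maximizing

$$
U_{i,t}=\begin{cases}\widehat\mu_{i,t},&N_{i,t}>0,\\+\infty,&N_{i,t}=0.\end{cases}
$$

The convention for an empty window is that of SW-UCB, and it is the policy's only explicit exploration.

The way in which the policy forgets matters. Let one arm be Bernoulli$(1/2)$ and let the others pay $1/4$. With probability $1/2$, greedy with discounted averages selects the best arm only once, since the discounted average of an idle arm never changes. Periodically restarted greedy suffers the same failure with probability $1/2$ in each period. Both have linear regret.

### 6.2 Main result

**Theorem 2 (No bonus is needed).** *For every $2\le K\le\tau\le T$ and $S\ge1$,*

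$$
\boxed{R^{\mathrm{wc}}_{T,S-1}(\mathrm{SWG}_\tau)\le CL^8\left(S\tau+\frac T{\sqrt\tau}+\frac{KT}\tau\right).}
$$

### 6.3 Proof intuition and proof map

**Proof intuition.** Without a gap, the best arm need not remain the leader. We therefore follow the *level* $\lambda_t=\max_iU_{i,t}$ instead of any particular arm. The level falls when slightly worse arms take over through luck, and it rises when a better arm is retried successfully. Both rates are governed by the number of arms involved. Since there are only $K$ arms, some band of means contains no more arms than lie above it. The level is lifted above this band much faster than it can descend through it.

**Proof map.**

1. Lemma 3 shows that the policy earns any level that it maintains, less $K/\tau$ per round.
2. Lemmas 4 and 5 bound the favorable noise stored in the window.
3. Lemma 6 constructs a floor under the level.
4. Lemma 7 and Proposition 8 show that the floor descends slowly.
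5. Proposition 9 shows that better arms lift the level, however their selections are timed.
6. Proposition 10 halves the distance from the level to the best mean. Iterating it proves the theorem.

### 6.4 Constants and notation used in the proof

Fix a segment beginning in round $t_0$. Because the policy is non-anticipating, we may extend its distributions through round $T$ when analyzing it. Denote its means by $\mu_i$, its standard deviations by $\sigma_i$, and its best mean by $\mu^*$. Set

$$
\xi_s=X_s-\mu_{A_s},\qquad M_i(t)=\sum_{t_0\le s<t}\xi_s\mathbf 1\{A_s=i\}.
$$

For $t\ge t_0+\tau$, define the *surplus* of arm $i$ and the total surplus by

$$
h_{i,t}=M_i(t)-\min_{t-\tau\le s\le t}M_i(s),\qquad H_t=\sum_ih_{i,t}.
$$

Since $0\le h_{i,t}\le N_{i,t}$, we have $H_t\le\tau$.

Let $C_0$ be a large absolute constant, chosen last. Until Section 6.11, $c$ and $C$ do not depend on it. Put

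$$
\Delta_*=C_0L^8\left(\tau^{-1/2}+K/\tau\right).
$$

The theorem is trivial if $\Delta_*>1$, so assume $\Delta_*\le1$. In particular, $\tau\ge C_0^2L^{16}$. Define

$$
b=\lfloor\tau/2\rfloor\ge\tau/3,\qquad \varepsilon=16\sqrt{L/\tau},\qquad v_i=\max\{\sigma_i,\varepsilon\}\le1,\qquad f_i=\mu_i-\varepsilon v_i.
$$

Through Section 6.10, fix $\Delta\in[\Delta_*,1]$ and set

$$
w=\frac{\Delta}{12L},\qquad\delta=\frac w{21L},\qquad\bar H=\frac{\Delta\tau}{\sqrt{C_0}\,L^3}.
$$

Direct substitution gives

$$
L^5(K+\sqrt\tau)\le\frac{\bar H}{\sqrt{C_0}},\qquad \frac{L^7}\Delta\le\sqrt\tau,\qquad L\bar H\le\frac{756\,\delta b}{\sqrt{C_0}}. \tag{3}
$$

For large $C_0$, we also have $\varepsilon\tau\le\bar H$, $\varepsilon\le\delta$, and $w\ge1/T$.

Finally, for $r\ge t_0+\tau$, let $F(r,\Delta)$ be the event that $\lambda_t\ge\mu^*-\Delta$ for all $t\in[r,T]$.

### 6.5 Two deterministic lemmas

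**Proof intuition.** Each selection certifies that the selected arm did well in the preceding window. The first lemma covers an arm's selections by disjoint windows of this kind. The second supplies a concave potential for the surplus. If the noise does not fall substantially, the old surplus expires. If it does fall, concavity gives a loss of potential.

**Lemma 3 (Window covering).** *Let $r\ge t_0+\tau$ and $\ell\le1$. If $\lambda_s\ge\ell$ throughout $I=[r,t)$, then for every arm $i$,*

$$
\sum_{s\in I}(X_s-\ell)\mathbf 1\{A_s=i\}\ge-\lceil|I|/\tau\rceil-h_{i,r}-(\mu_i-\ell)^+N_{i,r}.
$$

*Proof.* Let $s_1$ be the last selection of $i$ in $I$. Let $s_{j+1}$ be its last selection in $I$ before round $s_j-\tau$, for as long as one exists. The intervals $[s_j-\tau,s_j]$ are disjoint, cover all selections of $i$ in $I$, and number at most $\lceil|I|/\tau\rceil$.

Since $U_{i,s_j}\ge\ell$, the terms $X_s-\ell$ of arm $i$ have nonnegative sum over $W_{s_j}$. Their sum over $[s_j-\tau,s_j]$ is thus at least $-1$. Only the earliest interval can extend before $r$. That part is a suffix of $W_r$ and contributes at most $h_{i,r}+(\mu_i-\ell)^+N_{i,r}$. Subtracting it proves the claim. ∎

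Define a concave function $\Psi$ on $\mathbb R$ by $\Psi(0)=0$ and

$$
\Psi'(x)=1+\ln\frac{T}{\min\{T,\max\{x,T^{-2}\}\}}\in[1,3L].
$$

Thus $x\le\Psi(x)\le3Lx$ for $x\ge0$.

**Lemma 4 (Pathwise contraction).** *Let $h\in[0,T]$, and let $Z_0=0,Z_1,\dots,Z_n$ be real numbers. Put $d=-\min_kZ_k$ and $h'=Z_n+d$. There are $\phi_k\in[1,3L]$, depending only on $h,Z_0,\dots,Z_k$, such that*

$$
\Psi(h')\le\Big(1-\frac1{21L}\Big)\Psi(h)+T^{-2}+3L(d-h)^++\sum_{k<n}\phi_k(Z_{k+1}-Z_k). \tag{4}
$$

*Proof.* Since $\Psi(h)\le3Lh$, it suffices to prove (4) with its first term replaced by $\Psi(h)-h/7$. Let $\rho$ be the first $k$ with $Z_k\le-h/2$. Set $\phi_k=\Psi'(h)$ before $\rho$ and $\phi_k=\Psi'(h+Z_\rho)$ from $\rho$ onward.

If there is no such $k$, then $d<h/2$, and concavity gives $\Psi(h')\le\Psi(h)+\Psi'(h)Z_n-h/2$.

Otherwise put $u=h+Z_\rho\le h/2$. Then

$$
\Psi(h')\le\Psi(u)+\Psi'(u)(Z_n-Z_\rho+d-h)
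$$

and

$$
\Psi(u)=\Psi(h)+\Psi'(h)Z_\rho-\int_u^h\big(\Psi'(x)-\Psi'(h)\big)\,dx.
$$

The integral is nonnegative. If $h\ge2T^{-2}$, it is at least $\int_{h/2}^h\ln(h/x)\,dx=(1-\ln2)h/2\ge h/7$. In every case it is at least $h/7-T^{-2}$. Combining the two displays finishes the proof. ∎

### 6.6 The total surplus is small

**Proof intuition.** Concentration alone permits a total surplus of order $\sqrt{K\tau}$, which would restore the factor $\sqrt K$. The greedy rule, however, stops selecting an arm soon after its surplus is spent. This makes the terms $(d-h)^+$ in (4) small in aggregate.

For $t_0+\tau\le t\le T-\tau$, apply Lemma 4 to each arm with

$$
h=h_{i,t},\qquad Z_k=M_i(t+k)-M_i(t),\qquad n=\tau, \tag{5}
$$

so that $h'=h_{i,t+\tau}$. Let $\Xi_t$ be the sum over arms of the last term of (4).

Let $\mathcal C$ be the event that the following hold for all such $t$ and all intervals $I\subseteq[t_0,T]$.

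- **(C1)** $\big|\sum_{s\in I}\xi_s\mathbf 1\{A_s\in G\}\big|\le2\sqrt{LN_G(I)}$ whenever $G$ consists of all arms whose means lie in some real interval.
- **(C2)** $-\sum_{s\in I}\frac{\varepsilon\xi_s}{2v_{A_s}}\mathbf 1\{A_s\in G\}\le\frac{\varepsilon^2}4N_G(I)+8L$ whenever $G=\{i:f_i\ge x\}$ for some $x$.
- **(C3)** $\Xi_t\le6L\sqrt{L\tau}$.

For a fixed set, left endpoint, count, and sign, (C1) fails with probability at most $e^{-8L}$ by the Azuma–Hoeffding inequality. The same bound holds for (C3), since $\Xi_t$ is a sum of $\tau$ martingale differences with conditional range at most $3L$.

For (C2), the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that the exponential of each summand $-\varepsilon\xi_s/(2v_{A_s})$ has conditional expectation at most $e^{\varepsilon^2/4}$. Ville's inequality then gives failure probability $e^{-8L}$ for each set and left endpoint. A union bound yields $\mathbb P(\mathcal C^c)\le T^{-4}$.

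**Lemma 5 (Surplus bound).** *On $\mathcal C\cap F(r,\Delta)$, we have $H_t\le\bar H$ whenever $r+\lceil21L^2\rceil\tau\le t\le T$.*

*Proof.* Fix $t\in[r,T-\tau]$, and let $d_i$ be the value of $d$ for the path (5). Consider the arms with $d_i>0$. For each, choose a selection time $s_i\in[t,t+\tau)$ with $M_i(s_i+1)=M_i(t)-d_i$. Put $\gamma_i=(\mu_i-\lambda_{s_i})^+\le\Delta$. Arm $i$ has the largest index at $s_i$, so

$$
M_i(s_i)\ge M_i(s_i-\tau)-\gamma_iN_{i,s_i}\ge M_i(t)-h_{i,t}-\gamma_iN_{i,s_i}.
$$

Consequently,

$$
(d_i-h_{i,t})^+\le1+\gamma_iN_{i,s_i}. \tag{6}
$$

Let $\eta=(\Delta L/\tau)^{1/3}$, which satisfies $\sqrt{L/\tau}\le\eta\le C_0^{-2/3}L^{-5}\Delta$. All the windows $W_{s_i}$ lie in an interval of length $2\tau$. Hence the arms with $\gamma_i\le\eta$ contribute at most $2\eta\tau$ to $\sum_i\gamma_iN_{i,s_i}$.

Now fix $x=2^k\eta<\Delta$ with $k\ge0$, and consider the arms with $\gamma_i\in(x,2x]$. Their means lie in $(\mu^*-\Delta,\mu^*]$. Partition this range into at most $3\Delta/x$ intervals of length at most $x/2$, and let $G$ be the set of all arms in one interval.

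If an arm $i$ under consideration belongs to $G$, then $\widehat\mu_{j,s_i}\le\lambda_{s_i}<\mu_j-x/2$ for every $j\in G$. By (C1), $N_G(W_{s_i})\le16L/x^2$. The earliest and latest of these windows cover the others, so the corresponding counts $N_{i,s_i}$ sum to at most $32L/x^2$. The scale $x$ therefore contributes at most

$$
2x\cdot\frac{32L}{x^2}\cdot\frac{3\Delta}x=\frac{192\Delta L}{x^2}.
$$

The sum over $k$ is at most $256\Delta L/\eta^2=256\eta\tau$.

Write $\Phi_t=\sum_i\Psi(h_{i,t})\le3L\tau$. By (4), (6), and (C3),

$$
\Phi_{t+\tau}\le\Big(1-\frac1{21L}\Big)\Phi_t+CL(K+\eta\tau).
$$

Iterating $\lceil21L^2\rceil$ times gives, for $t$ in the stated range,

$$
H_t\le\Phi_t\le CL^2(K+\eta\tau)\le CC_0^{-2/3}\Delta\tau/L^3\le\bar H.\qquad∎
$$

### 6.7 A floor under the level

**Proof intuition.** If a group of arms fills a constant fraction of the window, some member has an index close to or above its mean. This remains true even when no single member has many observations.

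Define the *floor* $m_t$ as the $\lceil b/2\rceil$-th largest of the numbers $f_{A_s}$, $s\in[t-b,t)$. Call a round $t\ge t_0+2\tau$ *regular* if the following hold.

- **(R1)** $H_t\le\bar H$.
- **(R2)** $\lambda_s\ge m_{t-b}$ throughout $[t-b,t)$.
- **(R3)** For every $\ell\le1$ such that $\lambda_s\ge\ell$ throughout $[t-b,t)$, at most $b/4$ of these rounds select an arm with $\mu_i\le\ell-\delta$.

Regularity is determined by the history before round $t$. Since $f_i\ge\mu_i-\delta$, a regular round satisfies

$$
m_t\ge\ell-2\delta\ \text{ for every }\ell\text{ as in (R3)},\qquad\text{and hence}\qquad m_t\ge m_{t-b}-2\delta. \tag{7}
$$

**Lemma 6 (Floor).** *On $\mathcal C$, we have $\lambda_s\ge m_t$ whenever $t_0+\tau\le t\le s\le\min\{t+b,T\}$. On $\mathcal C\cap F(r,\Delta)$, every round from $r+(\lceil21L^2\rceil+1)\tau$ through $T$ is regular.*

*Proof.* Let $G=\{i:f_i\ge m_t\}$. Since $W_s\supseteq[t-b,t)$, we have $N_G(W_s)\ge b/2\ge\tau/6$. If $\lambda_s<m_t$, then $\widehat\mu_{i,s}<\mu_i-\varepsilon v_i$ for every $i\in G$. The left side of (C2) with $I=W_s$ then exceeds $\varepsilon^2N_G(W_s)/2$. This forces $N_G(W_s)<32L/\varepsilon^2=\tau/8$, a contradiction.

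This proves the first claim and (R2), while Lemma 5 gives (R1). For (R3), sum Lemma 3 over $G=\{i:\mu_i\le\ell-\delta\}$ with $I=[t-b,t)$. By (C1), Lemma 5, and (3),

$$
\delta N_G(I)\le K+H_{t-b}+2\sqrt{L\tau}\le3\bar H\le\delta b/4.\qquad∎
$$

### 6.8 The floor descends slowly

**Proof intuition.** For the floor to cross a threshold $\ell$, arms with $f_i<\ell$ must keep empirical means above $\ell$ for many selections. An arm with small variance can do this easily, but only for a narrow range of thresholds. Integrating over $\ell$ cancels the variance. This is the reason for the factor $v_i$ in $f_i$.

**Lemma 7 (Integrated passage time).** *Let $Y_1,Y_2,\dots$ be i.i.d. rewards of arm $i$, and let $z\ge1$. Let $\kappa(\ell)$ be the first $n$ with $\sum_{k\le n}(Y_k-\ell)<-z$. Then*

$$
\int_{f_i}^1\mathbb E[\kappa(\ell)\wedge\tau]\,d\ell\le CLz.
$$

*Proof.* For $\mu_i<\ell\le1$, Wald's identity gives $\mathbb E[\kappa(\ell)\wedge\tau]\le\min\{\tau,2z/(\ell-\mu_i)\}$. This range contributes at most $1+2z\ln\tau$.

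By monotonicity, the remaining range contributes at most $\varepsilon v_i\,\mathbb E[\kappa(f_i)\wedge\tau]$. If $v_i<16z\varepsilon$, this is at most $16z\varepsilon^2\tau\le CLz$.

Otherwise $v_i=\sigma_i$, and $B=v_i/(8\varepsilon)\ge2z$. The walk $Z_n=z+1+\sum_{k\le n}(Y_k-f_i)$ has drift $\varepsilon v_i$, step variance $v_i^2$, and steps in $[-1,2]$. Let $\rho$ be its exit time from $[1,B)$, capped at $\tau$. Then $Z_\rho\in[0,2B]$.

Before $\rho$, the process $Z_n(2B-Z_n)$ has drift at most $2B\varepsilon v_i-v_i^2=-3v_i^2/4$. It starts at most at $4Bz$ and ends nonnegative. Therefore

$$
\mathbb E\rho\le\frac{2z}{3\varepsilon v_i},\qquad \mathbb EZ_\rho=z+1+\varepsilon v_i\mathbb E\rho\le3z,\qquad\mathbb P(Z_\rho\ge B)\le\frac{24z\varepsilon}{v_i}.
$$

Since $\kappa(f_i)\wedge\tau\le\rho+\tau\mathbf 1\{Z_\rho\ge B\}$, the contribution is at most $z+24z\varepsilon^2\tau\le CLz$. ∎

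**Proposition 8 (Slow descent).** *Let $D=\lceil12L\rceil$, $a\le1$, and $G=\{i:\mu_i\ge a-(3D+1)\delta\}$. Fix a round $r\ge t_0+2\tau$ and an integer $n\ge1$ with $n|G|\le\bar H$. The following event has probability at most $e^{-8L}$: we have $m_r\ge a$ and, for some $j\le n$ with $r+jb\le T$, the rounds $r,r+b,\dots,r+jb$ are regular and $m_{r+jb}<a-3D\delta$.*

*Proof.* Call the rounds $r+jb\le T$, $0\le j\le n$, grid rounds. For $0\le q\le D$, let $\rho_q$ be the first grid round whose floor is below $a-3q\delta$. Let $E_q$ be the event that $m_r\ge a$, that $\rho_q$ exists, and that all grid rounds through $\rho_q$ are regular.

These events decrease with $q$, and $E_q$ is determined by the history before $\rho_q$. Since $2^{-D}\le e^{-8L}$, it suffices to show that $E_{q+1}$ has conditional probability at most $1/2$ given any such history in $E_q$.

Fix $q<D$ and such a history, and write $\rho=\rho_q$. By (7), $m_\rho\ge x:=a-(3q+2)\delta$. Put

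$$
z_i=n+h_{i,\rho}+\varepsilon N_{i,\rho},\qquad\text{so that}\qquad\sum_{i\in G}z_i\le3\bar H.
$$

Let $\kappa_i(\ell)$ be the passage time of Lemma 7, with $z=z_i$, for the rewards of arm $i$ from round $\rho$ onward.

Suppose that $E_{q+1}$ occurs, and take any $\ell\in[x-\delta,x]$. Let $t\le\rho_{q+1}$ be the first grid round after $\rho$ with $m_t<\ell$. By (R2), $\lambda_s\ge\ell$ throughout $[\rho,t)$. At least $b/2$ selections in $[t-b,t)$ have $f_i<\ell$. By (R3), at least $b/4$ of these also have $\mu_i>\ell-\delta$, and hence belong to $G$.

An arm with $f_i<\ell$ has $(\mu_i-\ell)^+\le\varepsilon$. Lemma 3, applied to every initial part of $[\rho,t)$, shows that its partial sums of $X_s-\ell$ stay at least $-z_i$. It is therefore selected fewer than $\kappa_i(\ell)$ times in $[\rho,t)$. Thus

$$
\sum_{i\in G}\mathbf 1\{f_i<\ell\}\,(\kappa_i(\ell)\wedge\tau)\ge b/4\qquad\text{for every }\ell\in[x-\delta,x].
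$$

On $E_{q+1}$, the integral of the left side over this range is at least $\delta b/4$. By Lemma 7, the conditional expectation of that integral is at most $CL\bar H$. Markov's inequality and (3) bound the conditional probability by $C/\sqrt{C_0}\le1/2$. ∎

### 6.9 Better arms lift the level

**Proof intuition.** A good arm with an empty window has a fair chance of staying above a lower threshold forever. Its window need not be empty, however, and other arms may interrupt it. We therefore let an arbitrary scheduler time its samples. Applied to the negated noise, Lemma 4 shows that the noise must sometimes exceed its own recent maximum. At such a moment, the old observations cannot pull the index down during a later period of $b$ rounds.

**Proposition 9 (Lifting).** *Suppose that $k$ arms have means at least $\ell+w$. Let $J=\lceil100L^2\rceil$, and fix $r\ge t_0$ with $r+J\tau\le T$. Given the history before $r$, with probability at least $1-\exp(-ckw/L^3)$ there are $b$ consecutive rounds in $[r,r+J\tau)$ in which $\lambda_t\ge\ell$.*

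*Proof.* We first treat one arm $i$. Its *record* consists of the times and values of its samples since round $r$. A *scheduler* decides in each round, from this record, whether to sample the arm.

Say that the arm *holds* if there are $b$ consecutive rounds $t\in[r+\tau,r+J\tau)$ in which its terms $X_s-\ell$ have nonnegative sum over $W_t$. In these rounds $U_{i,t}\ge\ell$. Fix a scheduler and let $u$ be the probability of holding. We show that $u\ge cw/L^3$.

*A ruin bound.* For the analysis only, subtract from each sample $w$ times an independent fair bit. Call the result $X'$, and let $\xi'=X'-\mu_i+w/2$. Then $\mathbb E\xi'=0$, $|\xi'|\le2$, and

$$
X-\ell\ge X'-\ell\ge\xi'+w/2.
$$

Conditioning on the bit gives $\alpha:=\mathbb E|\xi'|\ge w/2$. Set $\theta=w/(4\alpha)\in[w/8,1/2]$. Then $\mathbb Ee^{-\theta\xi'}\le1+2\alpha\theta^2\le e^{\theta w/2}$, so $\mathbb Ee^{-\theta(X'-\ell)}\le1$. By Ville's inequality, after any stopping time, all partial sums of $X'-\ell$ stay above $-x$ with conditional probability at least $1-e^{-\theta x}$.

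*Exceeding the recent maximum.* Let $M(t)$ be the sum of $\xi'$ over the samples in $[r,t)$, and let $t_j=r+jb$. Suppose that $1\le j<J$, $x>0$, and a stopping time $\rho\in(t_j,t_{j+1}]$ satisfies

$$
M(\rho)\ge\max_{t_{j-1}\le s\le t_j}M(s)+x. \tag{8}
$$

Every $t\in[t_{j-1}+\tau,t_j+\tau)$ has $t\ge\rho$. The samples in $[t-\tau,\rho)$ contribute at least $M(\rho)-M(t-\tau)\ge x$ to its window sum. By the ruin bound, the arm holds with conditional probability at least $1-e^{-\theta x}$.

Let $\zeta$ be the first time at which (8) occurs with $x=1/\theta$, for any $j$. Then $\mathbb P(\zeta<\infty)\le2u$. Define

$$
\widetilde M(t)=M(t\wedge\zeta),\quad P_j=\max_{t_{j-1}\le s\le t_j}\widetilde M(s),\quad y_j=P_j-\widetilde M(t_j),\quad p_j=(P_{j+1}-P_j)^+.
$$

We have $0\le y_j\le T$ and $p_j\le1/\theta+2\le2/\theta$. If $p_j\ge x>0$, then (8) occurs with this $j$ and $x$. Hence, for $0<x\le2/\theta$,

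$$
\mathbb P(p_j\ge x)\le\frac u{1-e^{-\theta x}}\le\frac{3u}{\theta x}.
$$

Integrating, and using $\theta\ge1/(8T)$, gives $\mathbb Ep_j\le T^{-2}+9Lu/\theta$.

*Contraction.* Apply Lemma 4 with $h=y_j$ to the path $\widetilde M(t_j)-\widetilde M(s)$, $t_j\le s\le t_{j+1}$. Here $h'=y_{j+1}$ and $(d-h)^+=p_j$. The last term of (4) has mean zero. Iterating in $j$ gives

$$
\mathbb Ey_j\le\mathbb E\Psi(y_j)\le CL^2T^{-2}+CL^3u/\theta,\qquad J-3\le j\le J. \tag{9}
$$

Since $\widetilde M$ is a martingale, $\mathbb Ey_j=\mathbb E[P_j-\widetilde M(t_{j-1})]$. Considering the first sample in $[t_{j-1},t_j)$ shows that this is at least $\alpha/2$ times the probability that the block contains a sample before $\zeta$.

If the last four blocks contain no sample, then the arm holds, because $3b\ge\tau$ and its window is empty throughout the last block. Therefore

$$
\sum_{j=J-3}^J\mathbb Ey_j\ge\frac\alpha2(1-3u).
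$$

If $u\ge1/6$, there is nothing to prove. Otherwise compare this with (9). Since $\alpha\ge1/(2T)$ and $T\ge C_0^2L^{16}$, the terms $CL^2T^{-2}$ total at most $\alpha/8$. We obtain $u\ge c\theta\alpha/L^3$, and $\theta\alpha=w/4$.

*Several arms.* Let $V_i(s,\omega)$ be the largest probability, over schedulers, that arm $i$ fails to hold when its record before round $s$ is $\omega$. By backward induction, this is the larger of the continuation value without a sample and the expected continuation value with a sample.

Under SWG, only the selected arm's record changes in a round. Hence the product of the $V_i$ over the $k$ arms, evaluated at their records, is a supermartingale. Its initial value is at most $(1-cw/L^3)^k$. Its final value is the indicator that none of these arms holds. ∎

### 6.10 Halving the distance to the best mean

**Proof intuition.** We choose a band of means containing no more arms than lie above it. If $k$ arms lie above it, then, up to logarithms, lifting takes $1+1/(k\Delta)$ windows and descending takes at least $\Delta\tau/k$ windows. The condition $\Delta\ge\Delta_*$ makes the first time shorter than the second.

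**Proposition 10 (Halving).** *For every $r\ge t_0+\tau$, there is a deterministic $r'\in[r,r+CL^7\tau/\Delta]$ such that*

$$
\mathbb P\big(F(r,\Delta)\setminus F(r',\Delta/2)\big)\le T^{-3}.
$$

*Proof.* Let $k_j=\#\{i:\mu_i\ge\mu^*-3jw\}$. Since $1\le k_j\le K$, some $0\le j<\lceil\log_2K\rceil$ satisfies $k_{j+1}\le2k_j$. For this $j$, put

$$
k=k_j,\qquad y=\mu^*-3jw,\qquad a=y-w-2\delta.
$$

Because $3D+3\le42L$ and $\lceil\log_2K\rceil\le2L$,

$$
a-(3D+1)\delta\ge y-3w\ge\mu^*-\Delta/2. \tag{10}
$$

In particular, the set $G$ of Proposition 8 has at most $2k$ members.

Let $n_0=J\lceil8L^4/(ckw)\rceil$, with $c$ from Proposition 9. Then $n_0\le CL^7/\Delta$, and (3) gives

$$
3n_0|G|\le C(KL^2+L^7/\Delta)\le\bar H.
$$

Put $r_1=r+(\lceil21L^2\rceil+1)\tau$ and $r'=r_1+n_0\tau$. Consider the following three requirements.

1. The event $\mathcal C$ occurs.
2. For every $t\in[r',T]$, the interval $[t-n_0\tau,t)$ contains $b$ consecutive rounds with level at least $y-w$.
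3. The event in Proposition 8, with $n=3n_0$, occurs for no starting round in $[r_1,T]$.

Applying Proposition 9 on successive intervals shows that the second requirement fails for a given $t$ with probability at most $e^{-8L}$. All three therefore hold except with probability $T^{-4}+2Te^{-8L}\le T^{-3}$.

Assume that they hold, together with $F(r,\Delta)$. By Lemma 6, all rounds in $[r_1,T]$ are regular. Fix $t\in[r',T]$, and let $[t'-b,t')$ be an interval supplied by the second requirement. By (7), $m_{t'}\ge a$.

Let $q=\lfloor(t-t')/b\rfloor\le3n_0$. Lemma 6, the third requirement, and (10) give

$$
\lambda_t\ge m_{t'+qb}\ge a-3D\delta\ge\mu^*-\Delta/2.\qquad∎
$$

### 6.11 Proof of the main theorem

**Proof intuition.** A stage at distance $\Delta$ lasts about $\tau/\Delta$ rounds and loses about $\Delta$ per round. Each stage therefore costs about $\tau$.

*Proof of Theorem 2.* Consider a segment of length $T'$. Put $\Delta_q=2^{-q}$ and $r_0=t_0+\tau$. The event $F(r_0,1)$ always holds, since indices are nonnegative.

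Let $q_*\le L$ be the first index with $\Delta_{q_*}<\Delta_*$. Proposition 10 gives deterministic rounds $r_0\le\dots\le r_{q_*}$ with $r_{q+1}-r_q\le CL^7\tau/\Delta_q$. Except with probability $LT^{-3}$, all the events $F(r_q,\Delta_q)$, $q\le q_*$, hold.

Let $I_q$ be the part of the segment in $[r_q,r_{q+1})$, where $r_{q_*+1}=\infty$. When all these events hold, summing Lemma 3 over the arms with $\ell=\mu^*-\Delta_q$ gives

$$
\sum_{s\in I_q}(\mu^*-X_s)\le\Delta_q|I_q|+K\Big(\frac{|I_q|}\tau+1\Big)+2\tau.
$$

The first term is at most $CL^7\tau$ for $q<q_*$, and at most $\Delta_*T'$ for $q=q_*$. The first $\tau$ rounds cost at most $\tau$. The exceptional event contributes at most $LT^{-2}\le1$ in expectation.

Since $\mathbb EX_s=\mathbb E\mu_{A_s}$, the regret on the segment is at most

$$
CL^8\tau+\Delta_*T'+KT'/\tau.
$$

Summing over the at most $S$ segments proves the theorem. ∎

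### 6.12 Consequences for the tuned window

**Corollary 11.** *If $KS\le T$ and $\tau=\big\lceil\max\{(T/S)^{2/3},\sqrt{KT/S}\}\big\rceil$, then*

$$
R^{\mathrm{wc}}_{T,S-1}(\mathrm{SWG}_\tau)\le CL^8\left(S^{1/3}T^{2/3}+\sqrt{KST}\right).
$$

*Proof.* The condition $KS\le T$ ensures $K\le\tau\le T$. Substitute this window in Theorem 2. ∎

When $K\ge(T/S)^{1/3}$, the second term dominates. SWG then matches the minimax rate over all policies, up to the logarithmic factor.

For one breakpoint and $K\asymp T^\beta$ with $0<\beta<1$, the exponents of $T$ are as follows.

| Policy | Regret exponent |
|---|---|
| Standard SW-UCB, any window, by (1) | at least $(2+\beta)/3$ |
| SWG, tuned window | $\max\{2/3,(1+\beta)/2\}$ |
| Best unrestricted policy | $(1+\beta)/2$ |

The greedy exponent is strictly below that of SW-UCB throughout this range. At $K\asymp T^{1/3}$, for example, deleting the bonus lowers the exponent from at least $7/9$ to the optimal $2/3$. For fixed $K$, the two exponents agree, and Theorem 1 shows that no other nonincreasing bonus improves on $2/3$ with a window $\tau\le T/2$. The correct power of the logarithm remains open.
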